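\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_d}

\title{Distributed Sparse Regression:\\ The Exact Value of a Round of Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed methods for sparse regression spend local computation in order to save communication. We determine how much this can achieve when the design is Gaussian and the features are split over $K$ machines. For any fixed number of rounds, a scalar recursion gives the smallest asymptotic error of \emph{any} protocol. The lower bound allows unlimited local computation and arbitrary messages, whose length may come within logarithmic factors of the size of the dataset. It is attained by sending one vector per machine per round. As a consequence, no algorithm with a bounded number of passes and $o(d^2/\log d)$ bits of memory improves on Bayes approximate message passing, where $d$ is the sample size. This proves the conjectured hard phase of compressed sensing unconditionally in the column-streaming model. We also obtain the sharp sample threshold for very sparse signals. At low noise, even two machines need 72\% of the samples required by $L_1$ minimization, while a centralized estimator needs a vanishing fraction.
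\end{abstract}

\section{Introduction}

We study the estimation of a weight vector $\alpha^\star\in\R^n$, typically sparse, from
\[
b=A\alpha^\star+w ,
\]
where $A\in\R^{d\times n}$ is a data matrix, $w$ is noise, and the columns of $A$ are stored on $K$ different machines.

The \textsc{proxCoCoA}$^+$ framework of Smith, Forte, Jordan and Jaggi \cite{sfjj} fits $L_1$-regularized models in this setting. Each machine solves a regression problem on its own features and communicates one vector in $\R^d$ per round. In their experiments, more local work means fewer rounds. Their guarantees, and those of the accelerated version \cite{acc}, are nevertheless in the same class as the rates of batch gradient methods.

This leaves two basic questions. How much can a round accomplish if local computation is free? And is the $L_1$-regularized estimator the right target? At high signal-to-noise ratio, a centralized exhaustive search can need far fewer samples than the Lasso \cite{gz,rxz}, and machines with unlimited computing power might hope to imitate it.

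We answer both questions for Gaussian designs. The lower bound makes no assumption on how messages are formed.

\subsection{Contributions}

\paragraph{The optimal error after $T$ rounds.}
We give a recursion that no protocol with $o(d^2/\log d)$ bits per message can beat (Theorem~\ref{thm:lower}), and a protocol with $O(d\log d)$ bits per message that attains it (Theorem~\ref{thm:upper}). Between these two message sizes, bandwidth has no asymptotic value. With $O(d^2\log d)$ bits the machines could exchange the entire dataset to polynomial precision.

\paragraph{An unconditional barrier.}
Bayes approximate message passing (AMP) is conjectured to be optimal among efficient algorithms for this problem, and is known to be optimal among a class of first-order methods \cite{cmw}. We prove that its limiting error is optimal among all bounded-round protocols of the above bandwidth, once $K$ exceeds an explicit constant. The same follows for multi-pass streaming algorithms (Corollary~\ref{cor:amp}).

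\paragraph{The statistical price of distribution.}
For very sparse signals we find, in closed form, the number of samples that $K$ machines need (Corollary~\ref{cor:sparse}). At low noise it increases with $K$ to the threshold of $L_1$ minimization.

\section{Setup}

Fix $K\ge2$, $\kappa>0$, $\sigma>0$, and a prior $\pi$ on $\R$ that has bounded support and is not a point mass. Let $n=Km$, and let $d\to\infty$ with $m/d\to\kappa$. The data are
\begin{equation}\tag{A}\label{eq:model}
b=\sum_{k=1}^K A_k\alpha_k^\star+w .
\end{equation}
The entries of $A_k\in\R^{d\times m}$ are $N(0,1/d)$, those of $\alpha_k^\star\in\R^m$ have law $\pi$, and those of $w$ are $N(0,\sigma^2)$. All are independent.

\paragraph{Examples.}
The main examples are sparse priors $\pi=(1-\rho)\delta_0+\rho\pi_1$. Dense priors, such as uniform signs, are also covered.

\paragraph{Data partitioning.}
Machine $k$ holds $A_k$. As in \cite{sfjj}, every machine knows $b$. The parameters $\pi,\sigma,\kappa$ are also known.

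\begin{definition}[$(T,B)$-protocol]
In each of $T$ rounds, all machines simultaneously broadcast $B$ bits. A message of machine $k$ is an arbitrary measurable function of $A_k$, $b$, the messages of earlier rounds, and shared or private randomness. At the end, machine $k$ outputs $\hat\alpha_k\in\R^m$, computed from the same information.
\end{definition}

This includes finite-precision implementations of \textsc{proxCoCoA}$^+$ with any local solver, as well as column-partitioned ADMM, quasi-Newton, sketching and working-set methods.

\section{The Algorithmic Framework}

The optimal protocol is Algorithm~\ref{alg}. It has the communication pattern of \textsc{proxCoCoA}$^+$: the machines interact only through a sum of $K$ vectors in $\R^d$.

\paragraph{Data-local subproblems.}
For a local matrix $A$, a target $r\in\R^d$ and a noise level $\tau$, define
\begin{equation}\label{eq:post}
\mu_{A,r}(d\alpha)\propto e^{-\|r-A\alpha\|^2/2\tau}\,\pi^{\otimes m}(d\alpha),
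\qquad F_\tau(A,r):=\int\alpha\,\mu_{A,r}(d\alpha).
\end{equation}
The local task is to compute this posterior mean. The constants $\tau_t,\nu_t$ used by the algorithm are defined in \eqref{eq:se} below.

\begin{algorithm}[h]
\caption{Local posterior means with corrected messages}\label{alg}
\begin{algorithmic}[1]
\STATE Set $v_k^0:=0$ for all $k$.
\FOR{$t=0,\dots,T$, on all machines $k$ in parallel}
\STATE $r_k^t:=b-\sum_{j\ne k}v_j^t$
\STATE $\alpha_k^t:=F_{\tau_t}(A_k,r_k^t)$
\STATE $v_k^{t+1}:=A_k\alpha_k^t-\frac{\nu_{t+1}}{\tau_t}\,(r_k^t-A_k\alpha_k^t)$
\STATE if $t<T$, broadcast $v_k^{t+1}$ with entries rounded to $d^{-1}\mathbb Z\cap[-d,d]$
\ENDFOR
\STATE Machine $k$ outputs $\alpha_k^T$.
\end{algorithmic}
\end{algorithm}

\paragraph{Interpretation.}
For least squares, the subproblem of \cite{sfjj} is a local Lasso, that is, a posterior mode under a Laplace prior. Algorithm~\ref{alg} uses the posterior mean instead, and treats the errors of the other machines as noise. Line~5 removes the part of the local fit that only reproduces this noise. This is the usual correction in expectation propagation \cite{vamp,takeuchi}.

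\subsection{Single-Machine Context}

For $a\sim\pi$ observed as $\sqrt h\,a+N(0,1)$, let $I(h)$ be the mutual information and $\mmse(h)$ the minimum mean squared error. Let $h(\tau)$ be the smallest minimizer over $h>0$ of
\begin{equation}\label{eq:pot}
\kappa I(h)+\tfrac12\big(h\tau-1-\log(h\tau)\big),
\end{equation}
and call $\tau$ \emph{regular} if the minimizer is unique. Since $I'=\mmse/2$, stationarity gives
\begin{equation}\label{eq:E}
\cE(\tau):=\kappa\mmse(h(\tau))=1/h(\tau)-\tau .
\end{equation}
For regular $\tau$, this is the limiting squared error, divided by $d$, of a single machine facing Gaussian noise of variance $\tau$ (Fact~\ref{fact:rs}). Our recursion is
\begin{equation}\label{eq:se}
\nu_0:=\kappa\,\E_\pi a^2,\qquad \tau_t:=\sigma^2+(K-1)\nu_t,\qquad \nu_{t+1}:=\cE(\tau_t).
\end{equation}

\begin{assumption}\label{asm}
The values $\tau_0,\dots,\tau_T$ are regular.
\end{assumption}

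This excludes at most countably many values of $\sigma$ (Lemma~\ref{lem:mono}).

\section{Convergence Analysis}

Throughout, $T$ is fixed as $d\to\infty$, and ``w.h.p.'' means with probability tending to one. All proofs are in the appendix.

\subsection{General Priors}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm}, Algorithm~\ref{alg} is a $(T,O(d\log d))$-protocol, and its output satisfies
\[
\tfrac1n\|\alpha^T-\alpha^\star\|^2\to\nu_{T+1}/\kappa\quad\text{in probability.}
\]
\end{theorem}

Our main result is the matching lower bound.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{asm} hold and let $B=o(d^2/\log d)$. For every sequence of $(T,B)$-protocols and every $\epsilon>0$,
\[
\tfrac1n\|\hat\alpha-\alpha^\star\|^2\ge\nu_{T+1}/\kappa-\epsilon\quad\text{w.h.p.}
\]
\end{theorem}

\paragraph{Proof technique.}
We run the given protocol alongside Algorithm~\ref{alg}, and write $A_k=O_k\bar A_k$ with $O_k$ a random rotation. The rest of the run of Algorithm~\ref{alg} depends on $O_k$ only through its action on a bounded number of directions. A message of $o(d^2/\log d)$ bits can be informative about this action only if those directions correlate with an $o(d)$-dimensional subspace known to the sender. We show that the sender can predict no direction beyond those that Algorithm~\ref{alg} already reveals. By induction, the transcript changes the relevant likelihoods by a factor $e^{o(d)}$, which is too little to change the error.

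\subsection{Many Machines and Streaming}

Let $\gamma:=K\kappa=\lim n/d$, and let $u_*$ be the largest solution of $u=\sigma^2+\gamma\mmse(1/u)$. The limiting error per coordinate of Bayes AMP is $\mmse(1/u_*)$ \cite{bm,cm}. In the \emph{hard phase}, this is strictly larger than the centralized Bayes risk.

\begin{corollary}\label{cor:amp}
Let $\pi$ be supported in $[-L,L]$ and let $\epsilon>0$. Then $\frac1n\|\hat\alpha-\alpha^\star\|^2\ge\mmse(1/u_*)-\epsilon$ w.h.p.\ for
\begin{enumerate}
\item[(i)] every protocol with a bounded number of rounds and $B=o(d^2/\log d)$, provided that $K>\gamma L^4/\sigma^4$;
\item[(ii)] every algorithm that makes a bounded number of passes over the columns of $A$, keeps $o(d^2/\log d)$ bits between columns, has free access to $b$, and computes $\hat\alpha$ from its final state.
\end{enumerate}
No bound on running time is assumed, and Assumption~\ref{asm} is not needed.
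\end{corollary}

\subsection{Sparse Priors}

Let $d/n\to2\theta\rho\log(1/\rho)$, and let $\pi=(1-\rho)\delta_0+\rho\delta_L$ with $L^2=2\theta\log(1/\rho)$. The signal-to-noise ratio is then $1/\sigma^2$. As $\rho\to0$, the threshold for noiseless $L_1$ minimization is $\theta=1$ \cite{dt}. Define
\[
\theta_K:=\Big[K\log\Big(1+\frac1{K-1+K\sigma^2}\Big)\Big]^{-1}.
\]

\begin{corollary}\label{cor:sparse}
Fix $K,\sigma,\theta$ and $\epsilon>0$. The following holds for every sufficiently small $\rho$.
\begin{enumerate}
\item[(i)] If $\theta<\theta_K$, every protocol with a bounded number of rounds and $B=o(d^2/\log d)$ has $\|\hat\alpha-\alpha^\star\|^2\ge(1-\epsilon)\|\alpha^\star\|^2$ w.h.p.
\item[(ii)] If $\theta>\theta_K$, the machines can achieve $\|\hat\alpha-\alpha^\star\|^2\le\epsilon\|\alpha^\star\|^2$ w.h.p.\ without communicating.
\end{enumerate}
\end{corollary}

The value $\theta_1=1/\log(1+\sigma^{-2})$ is the centralized threshold, and $\theta_K$ increases to the AMP threshold $1+\sigma^2$; both endpoints appear in \cite{rxz}. As $\sigma\to0$,
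\[
\theta_1\to0,\qquad \theta_2\to\frac1{2\log2}\approx0.72,\qquad \theta_{10}\to\frac1{10\log(10/9)}\approx0.95 .
\]
Local computation therefore beats AMP for each fixed $K$ once the signal is sparse enough. However, most of the advantage of exhaustive search over $L_1$ minimization is lost as soon as the features are split in two.

\section{Related Work}

\paragraph{Lower bounds for distributed optimization.}
The multi-round bounds of Arjevani and Shamir \cite{as}, and those of Chen, Luo and Zhang for partitioned features \cite{clz}, restrict the operations a machine may perform. Arjevani and Shamir ask for multi-round bounds without such restrictions. Theorem~\ref{thm:lower} is a bound of this kind, for estimation error rather than for their optimization classes. The unrestricted bounds of \cite{vww,ak,ghadiri} concern total bits on worst-case instances.

\paragraph{Communication and memory in statistics.}
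Lower bounds for sparse regression with partitioned or streamed samples appear in \cite{bgmnw,sd}, and bounds for planted detection problems in \cite{rwyz}. These results determine orders of magnitude. To our knowledge, the exact optimal error as a function of the number of rounds was not known for \eqref{eq:model}.

\paragraph{Message passing.}
Algorithm~\ref{alg} follows established designs: iterative interference cancellation \cite{bc}, and expectation propagation or vector AMP \cite{vamp,takeuchi}. The closest distributed method is the column-partitioned AMP of Ma, Lu and Baron \cite{mlb}, which runs AMP iterations locally. Our proof of Theorem~\ref{thm:upper} uses the conditioning method of \cite{bm,vamp,takeuchi}. The additional ingredient is Lemma~\ref{lem:stable}, which replaces the usual Lipschitz hypothesis on the local estimator.

\paragraph{Evidence for the hard phase.}
The closest lower bound is that of Celentano, Montanari and Wu \cite{cmw}. It covers a fixed number of multiplications by $A$ and $A^\top$, interleaved with Lipschitz coordinatewise maps. Other evidence concerns convex penalties \cite{cm}, local search \cite{gz}, and low-degree polynomials \cite{fp}. Corollary~\ref{cor:amp} restricts only the flow of information.

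\paragraph{Techniques.}
Comparing a protocol with a query algorithm is the theme of lifting theorems \cite{gpw}. The sampling argument in Lemma~\ref{lem:sample} is in the spirit of Impagliazzo and Kabanets \cite{ik}. Round-by-round control of a truncated likelihood ratio was used for matrix--vector queries by Simchowitz, El Alaoui and Recht \cite{ser}.

\section{Discussion}

Our results assume a Gaussian design, a known prior, and an arbitrary but fixed number of rounds. We do not prove that the barrier persists for polynomially many rounds, and regard this as the main open question. We also ignore the cost of computing \eqref{eq:post}. This strengthens the lower bound, but it means that Algorithm~\ref{alg} need not run in polynomial time.

\appendix
\part*{Appendix}

\section{Definitions and Known Results}

Constants may depend on $K,T,\kappa,\sigma,\pi$. For random quantities, $o(\cdot)$ is meant in probability, and $O(\cdot)$ means a bound that holds w.h.p. An event is \emph{exponentially likely} if it fails with probability at most $e^{-cd}$ for some $c>0$ and all large $d$. We write $u\simeq u'$ if $\|u-u'\|=o(\sqrt d)$, and $\ip{u}{u'}:=u^\top u'/d$. The orthogonal projection onto $V$ is $P_V$. For matrices, $\|\cdot\|$ is the operator norm.

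We use the identity $I'=\mmse/2$, its vector form, and the resulting concavity of mutual information in the signal-to-noise ratio \cite{gsv}. We also use $\mmse'=-\E[\operatorname{Var}(a\mid\text{observation})^2]$ \cite{gwsv}. In particular, $\mmse$ is positive and strictly decreasing.

\begin{fact}[{\cite{bkmmz}; see also \cite{rp} and the formulation in \cite{cm}}]\label{fact:rs}
Let $A$ have $\lfloor\beta d\rfloor$ rows, $m$ columns and independent $N(0,1/d)$ entries. Let $r=A\alpha^\star+\sqrt\tau g$, with $\alpha^\star\sim\pi^{\otimes m}$ and $g$ standard Gaussian. Then
\[
\tfrac1d I(\alpha^\star;r\mid A)\to\cI(\beta,\tau):=\min_{h>0}\Big[\kappa I(\beta h)+\tfrac\beta2\big(h\tau-1-\log(h\tau)\big)\Big].
\]
If the minimizer $h$ is unique, then $\frac1d\E\|\alpha^\star-\E[\alpha^\star\mid A,r]\|^2\to\cE_\beta:=1/h-\tau$.
\end{fact}

Where the minimizer is unique, the envelope theorem gives
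\begin{equation}\label{eq:env}
\partial_\beta\cI=-\tfrac12\log(h\tau)=\tfrac12\log(1+\cE_\beta/\tau),\qquad
\partial_\tau\cI=\tfrac\beta2(h-1/\tau).
\end{equation}
Conversely, wherever $\partial_\beta\cI$ exists, every minimizer satisfies the first equation. Since $\cI$ is locally Lipschitz, the minimizer is unique for almost every $\beta$.

\begin{fact}[Haar conditioning; see \cite{vamp,takeuchi}]\label{fact:haar}
Let $O_1,\dots,O_K$ be independent Haar orthogonal matrices, independent of some initial data. A \emph{query} reveals $O_ku$ or $O_k^\top u$, where $k$ and $u$ depend on the initial data and earlier answers. After a bounded number of queries, each $O_k$ is known on a subspace $Y_k$. Conditionally on this history, the $O_k$ are independent, and each is uniform among the orthogonal matrices with the known restriction.
\end{fact}

Thus the new part of each answer is uniformly oriented. For $\|u\|=O(\sqrt d)$ we may write
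\begin{equation}\label{eq:fresh}
O_ku\simeq O_kP_{Y_k}u+d^{-1/2}\|P_{Y_k^\perp}u\|\,g ,
\end{equation}
on an enlarged probability space, with $g$ standard Gaussian and independent of the history. The analogous formula holds for $O_k^\top$.

\begin{lemma}\label{lem:mono}
The function $\cE$ is strictly increasing. The sequences $\nu_t$ and $\tau_t$ are positive and strictly decreasing. Assumption~\ref{asm} fails for at most countably many $\sigma$.
\end{lemma}

\begin{proof}
Let $h,h'$ minimize \eqref{eq:pot} for $\tau<\tau'$. Adding the two optimality inequalities gives $h'\le h$. The stationarity equation $1/h-\kappa\mmse(h)=\tau$ excludes equality. So $\cE$ is strictly increasing. The intervals spanned by the minimizers at different $\tau$ are disjoint, so only countably many $\tau$ are not regular. Since $0<\cE<\nu_0$, induction shows that $\nu_t$ and $\tau_t$ decrease strictly. Finally, each $\tau_t$ is a strictly increasing function of $\sigma$.
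\end{proof}

\section{Stability of the Local Posterior}

\begin{lemma}\label{lem:stable}
In Fact~\ref{fact:rs}, let $\beta=1$ and let $\tau$ be regular. Put $F:=F_\tau(A,r)$, $\cE:=\cE(\tau)$ and $M:=\tau\cE/(\tau+\cE)$.
\begin{enumerate}
\item[(a)] In probability, $\|\alpha^\star-F\|^2/d\to\cE$ and $\|A(\alpha^\star-F)\|^2/d\to M$.
\item[(b)] For every $\eta>0$ there is $c>0$ such that, w.h.p., all subspaces $V\subset\R^m$ with $\dim V\le cd$ satisfy
\[
\mu_{A,r}\big\{\alpha:\|P_V(\alpha-F)\|>\eta\sqrt d\big\}\le e^{-cd}.
\]
\item[(c)] If $r'\simeq r$, with arbitrary dependence, then $F_\tau(A,r')\simeq F$.
\end{enumerate}
\end{lemma}

\begin{proof}
We realize all values of $\beta$ by taking initial segments of one sequence of rows. The information density is
\[
\iota_{\beta,\tau}:=-\tfrac12\|g\|^2-\log\int e^{-\|A(\alpha^\star-\alpha)+\sqrt\tau g\|^2/2\tau}\,\pi^{\otimes m}(d\alpha).
\]
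Its mean is $I(\alpha^\star;r\mid A)$, and $|\iota_{\beta,\tau}|\le C(\|g\|^2+d\|A\|^2)$. On the exponentially likely set $\{\|A\|\le C,\ \|g\|\le C\sqrt d\}$, it is an $O(\sqrt d)$-Lipschitz function of $(\sqrt dA,g,\alpha^\star)$. Extend it from this set with the same Lipschitz constant. Apply Gaussian concentration in $(A,g)$, and then concentration of product measures in Hamming distance in $\alpha^\star$ \cite{ledoux}. The latter applies because changing $\zeta m$ coordinates moves $\alpha^\star$ by $O(\sqrt{\zeta d})$. We obtain, for every $\zeta>0$,
\begin{equation}\label{eq:conc}
|\iota_{\beta,\tau}/d-\cI(\beta,\tau)|\le\zeta\quad\text{is exponentially likely.}
\end{equation}

\emph{Step 1: small balls have exponentially small mass.}
Suppose the minimizer is unique at $(\beta,\tau)$, and let $0<e<\cE_\beta$. Let $y$ be any function of $(A,r)$. Add $\delta d$ rows $(A',r')$, with noise $\sqrt\tau g'$. Then
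\[
\iota_{\beta+\delta,\tau}-\iota_{\beta,\tau}=\log(p_\star/p),
\]
where $p_\star$ is the density of $r'$ given $(A',\alpha^\star)$, and $p$ is its density given $(A',A,r)$. Let $q$ be the density of $N(A'y,(\tau+e)I)$ at $r'$. Since $\E[q/p]\le1$, it is exponentially likely that $\log(q/p)\le\zeta d$. Moreover,
\[
\log\frac{p_\star}q=\frac{\delta d}2\log\Big(1+\frac e\tau\Big)-\frac{\|g'\|^2}2+\frac{\|r'-A'y\|^2}{2(\tau+e)} .
\]
Given $(A,r,\alpha^\star)$, the entries of $r'-A'y$ are independent centered Gaussians of variance $\tau+\|\alpha^\star-y\|^2/d$. Outside an event of exponentially small probability, the inequality $\|\alpha^\star-y\|^2\le ed$ therefore implies, by \eqref{eq:conc},
\[
\cI(\beta+\delta,\tau)-\cI(\beta,\tau)\le\tfrac\delta2\log(1+e/\tau)+4\zeta .
\]
By \eqref{eq:env}, this is false if $\delta$ and then $\zeta$ are small. Hence $\Prob(\|\alpha^\star-y\|^2\le ed)\le e^{-cd}$.

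Choose $y$ to maximize, within a factor of two, the posterior mass of the ball of squared radius $ed$ around it. Markov's inequality shows that, w.h.p., every such ball has exponentially small posterior mass.

Taking instead $y=\E[\alpha^\star\mid A,r]$ gives $\|\alpha^\star-y\|^2/d\ge\cE_\beta-o(1)$. The mean of the left side tends to $\cE_\beta$, so it converges to $\cE_\beta$ in probability. For $\beta=1$, this is the first claim of (a).

\emph{Step 2: the prediction error.}
By \eqref{eq:env}, the derivative of $\cI(1,\tau)$ with respect to $1/\tau$ is $M/2$. Concavity and the vector identity $I'=\mmse/2$ give $\E\|A(\alpha^\star-F)\|^2/d\to M$.

Now repeat the comparison of Step~1 with the extra observation $r'=A\alpha^\star+\delta^{-1/2}g'$, and with $q$ the density of $N(AF,\delta^{-1}I)$. The two observations together are equivalent to one with noise level $\tau'=(1/\tau+\delta)^{-1}$. Hence
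\[
\cI(1,\tau')-\cI(1,\tau)\le\tfrac\delta{2d}\|A(\alpha^\star-F)\|^2+o(1).
\]
As $\delta$ is arbitrary, $\|A(\alpha^\star-F)\|^2/d\ge M-o(1)$. Together with convergence of the mean, this completes (a).

\emph{Step 3: one slightly larger ball has almost all the mass.}
Fix a small $\zeta>0$. As $\beta\to1$, the minimizers in Fact~\ref{fact:rs} tend to $h(\tau)$. So we can choose $\beta<1$ with a unique minimizer and $\cE_\beta<\cE+\zeta$. Let $y$ be the posterior mean computed from the first $\lfloor\beta d\rfloor$ rows, and put $D:=\|\alpha^\star-y\|^2/d$. By Step~1, $D\le\cE+\zeta$ w.h.p.

Let $\hat D$ be the mean squared residual of $y$ on the remaining rows, minus $\tau$. It is a function of $(A,r)$, and $|\hat D-D|\le\zeta$ is exponentially likely. In particular $\hat D\le\cE+2\zeta$ w.h.p. Conditioning on $(A,r)$ and applying Markov's inequality, we get w.h.p.
\[
\mu_{A,r}\{\|\alpha-y\|^2>(\cE+3\zeta)d\}\le e^{-cd}.
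\]

Let $u$ be any unit vector. If $\|\alpha-y\|^2\le(\cE+3\zeta)d$ and $u^\top(\alpha-y)\ge2\sqrt{\zeta d}$, then
\[
\|\alpha-y-2\sqrt{\zeta d}\,u\|^2\le(\cE-\zeta)d .
\]
By Step~1, the set $\{u^\top(\alpha-y)\ge2\sqrt{\zeta d}\}$ thus has exponentially small mass, uniformly in $u$. Since the prior is bounded, it follows that $\|F-y\|\le3\sqrt{\zeta d}$. A union bound over a $\frac12$-net of the unit sphere of $V$, of size $5^{\dim V}$, proves (b).

For (c), the density of $\mu_{A,r'}$ with respect to $\mu_{A,r}$ is uniformly $e^{o(d)}$. Apply (b) to the line spanned by $F_\tau(A,r')-F$.
\end{proof}

\section{Convergence Proofs}

By rotational invariance we may write $A_k=O_k\bar A_k$, where $\bar A_k$ has the law of $A_k$ and $O_k$ is an independent Haar orthogonal matrix. For a vector with subscript $k$, a bar denotes multiplication by $O_k^\top$. Put
\[
z_k:=A_k\alpha_k^\star,\qquad q_k^t:=z_k-v_k^t,\qquad p_k^t:=r_k^t-z_k\simeq w+\sum_{j\ne k}q_j^t .
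\]
Here $v_k^t$ is the vector before rounding. Since $\alpha_k^t=F_{\tau_t}(\bar A_k,\bar r_k^t)$, Algorithm~\ref{alg} accesses $O_k$ only through queries.

\subsection{Proof of the Upper Bound (Theorem~\ref{thm:upper})}

The theorem follows from part (iii) of the next lemma and Lemma~\ref{lem:stable}(a).

\begin{lemma}\label{lem:se}
The following hold for Algorithm~\ref{alg}, with or without rounding.
\begin{enumerate}
\item[(i)] For $s,t\le T+1$, in probability, $\ip{q_j^s}{q_k^t}\to\mathbf 1_{j=k}\,\nu_{\max(s,t)}$ and $\ip{w}{q_k^t}\to0$.
\item[(ii)] For each $k$ there are jointly Gaussian centered vectors $\xi_k^0,\dots,\xi_k^T$, independent of $(\bar A_k,\alpha_k^\star)$, with $\operatorname{Cov}(\xi_k^s,\xi_k^t)=\tau_{\max(s,t)}I$ and $\bar p_k^t\simeq\xi_k^t$.
\item[(iii)] For $t\le T$, we have $\alpha_k^t\simeq F_{\tau_t}(\bar A_k,\bar z_k+\xi_k^t)$.
\end{enumerate}
\end{lemma}

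\begin{proof}
Use Fact~\ref{fact:haar} with initial data $(\bar A,\alpha^\star,w)$. At stage $t$, query all $O_k\bar q_k^t$, and then all $O_k^\top p_k^t$. By Lemma~\ref{lem:mono}, the matrices $(\nu_{\max(s,t)})$ and $(\tau_{\max(s,t)})$ are nonsingular. We may therefore compute projections from limiting inner products.

Claim (i) holds at stage $0$, because $q_k^0=z_k$. Suppose that (i) holds up to stage $t$, and that (ii) and (iii) hold up to stage $t-1$. Fix $k$ and drop it from the notation. For $s,s'\le t$, (i) gives
\[
\ip{p^s}{p^{s'}}\to\tau_{\max(s,s')},\qquad \ip{p^s}{q^{s'}}\to0 .
\]
By \eqref{eq:fresh}, we have $\bar p^0\simeq\sqrt{\tau_0}\,g=:\xi^0$, and for $t\ge1$,
\[
\bar p^t\simeq\frac{\tau_t}{\tau_{t-1}}\,\xi^{t-1}+\Big(\tau_t-\frac{\tau_t^2}{\tau_{t-1}}\Big)^{1/2}g=:\xi^t .
\]
This proves (ii) at stage $t$, and Lemma~\ref{lem:stable}(c) gives (iii).

Let $\mathcal F$ be generated by $\bar A$ and the vectors $\bar z+\xi^s$, $s\le t$. The differences $\xi^s-\xi^t$ are independent of $\xi^t$. So the law of $\alpha^\star$ given $\mathcal F$ is $\mu_{\bar A,\bar z+\xi^t}$, at noise level $\tau_t$.

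Put $e:=\bar A(\alpha^\star-\alpha^t)$ and $M:=\tau_t\nu_{t+1}/(\tau_t+\nu_{t+1})$. Lemma~\ref{lem:stable} gives $\ip ee\to M$. It also gives $\ip eu\to0$ for every $\mathcal F$-measurable $u$ of norm $O(\sqrt d)$. The vectors $\bar A\alpha^t$, $\bar r^s$ and $\bar v^s$, $s\le t$, are within $o(\sqrt d)$ of such vectors. Hence, for $s\le t$,
\[
\ip e{\bar z}\to M,\qquad \ip e{\bar q^s}\to M,\qquad \ip e{\bar p^s}\to-M .
\]
Line~5 of the algorithm reads $\bar q^{t+1}=\nu_{t+1}(e/M+\bar p^t/\tau_t)$. It follows that
\[
\ip{\bar q^{t+1}}{\bar p^s}\to0\quad(s\le t),\qquad
\ip{\bar q^{t+1}}{\bar q^s}\to\nu_{t+1}\quad(s\le t+1).
\]
By \eqref{eq:fresh}, $q^{t+1}$ equals $(\nu_{t+1}/\nu_t)q^t$ plus a fresh Gaussian vector, up to $o(\sqrt d)$. Its normalized inner products with $w$ and with the vectors $q_j^s$ of other machines therefore vanish. This proves (i) at stage $t+1$. All messages have norm $O(\sqrt d)$, so rounding changes them by $o(1)$.
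\end{proof}

\subsection{What a Machine Can Predict}

From now on, Algorithm~\ref{alg} is run without rounding. Define
\[
W_t:=\spn\{b,\ v_j^s: j\le K,\ 1\le s\le t\},\qquad
W_*:=W_T+\spn\{z_1,\dots,z_K\}.
\]
The listed generators of $W_*$ are a fixed invertible linear transformation of the vectors $w$ and $q_j^s$, $0\le s\le T$. By Lemma~\ref{lem:se}(i),
\begin{equation}\label{eq:gram}
\text{their normalized Gram matrix has a nonsingular limit.}
\end{equation}

Let $\cG_t$ be the $\sigma$-field generated by all $\bar A_k$, the generators of $W_t$, and the restrictions of all $O_k^\top$ to $W_t$. Note that $\alpha_k^t$ and $\bar v_k^{t+1}$ are $\cG_t$-measurable. Let $\cH$ be generated by $\cG_T$, $\alpha^\star$, the $z_k$, and the restrictions of all $O_k^\top$ to $W_*$.

Call a random variable \emph{invariant} if it is unchanged by every simultaneous rotation $(O_1,\dots,O_K,w)\mapsto(SO_1,\dots,SO_K,Sw)$. Examples are $\alpha^\star$, $\alpha_k^t$, and $O_k^\top u$ for any generator $u$ of $W_*$. We use two independence properties.

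\begin{itemize}
\item[(P1)] Given $\cH$, the $O_k$ are independent, and each is uniform subject to the restriction of $O_k^\top$ to $W_*$.
\item[(P2)] Given $\cG_t$, each single $O_k$ is uniform subject to the restriction of $O_k^\top$ to $W_t$, and is independent of all invariant variables.
\end{itemize}

Property (P1) is Fact~\ref{fact:haar} with initial data $(\bar A,\alpha^\star,w)$. For (P2), every invariant variable is a function of $(\bar A,\alpha^\star,O_k^\top w,(O_k^\top O_j)_j)$, and this tuple is independent of $O_k$. Moreover, $\cG_t$ is generated by invariant variables, which determine the subspace $O_k^\top W_t$, together with the restriction of $O_k$ to that subspace.

\begin{lemma}\label{lem:hide}
Let $t\le T$, $k\le K$ and $\eta>0$. There are $c>0$ and an invariant event $\Omega\in\cH$, holding w.h.p., such that every $\cG_t$-measurable subspace $V\subset\R^m$ with $\dim V\le cd$ satisfies
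\[
\Prob\big(\Omega,\ \|P_V(\alpha_k^\star-\alpha_k^t)\|>\eta\sqrt d\ \big|\ \cG_t\big)\le e^{-cd}.
\]
\end{lemma}

\begin{proof}
Let $P_j$ be the projection onto $O_j^\top W_t$. The field $\cG_t$ is generated from $(\bar A,b)$ by queries that do not involve $\alpha^\star$. Apply Fact~\ref{fact:haar} under a reference law in which $b$ is independent of $(O,\bar A,\alpha^\star)$, and then use Bayes' formula. The law of $\alpha^\star$ given $\cG_t$ is proportional to $\Lambda(\alpha)\pi^{\otimes n}(d\alpha)$, where
\[
\Lambda(\alpha)=\E_u\exp\Big(-\frac1{2\sigma^2}\Big\|b-\sum_j\big(O_jP_j\bar A_j\alpha_j+\|(I-P_j)\bar A_j\alpha_j\|\,u_j\big)\Big\|^2\Big)
\]
and the $u_j$ are independent uniform unit vectors in $W_t^\perp$.

Let $\zeta=\zeta_d$ tend to zero sufficiently slowly, and define
\[
\cS_j:=\big\{\alpha_j:\ \|P_j\bar A_j(\alpha_j-\alpha_j^t)\|\le\zeta\sqrt d,\ \ \big|\|\bar A_j\alpha_j\|^2-\nu_0d\big|\le\zeta d\big\}.
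\]
Put $\cS:=\prod_j\cS_j$ and $\mu_j:=\mu_{\bar A_j,\bar z_j+\xi_j^t}$, at noise level $\tau_t$. We make three observations.

First, $\alpha^\star\in\cS$ w.h.p. Indeed, $z_j-A_j\alpha_j^t$ is a constant multiple of $q_j^{t+1}/\nu_{t+1}-p_j^t/\tau_t$. By Lemma~\ref{lem:se}(i), this vector is asymptotically orthogonal to $b=q_j^0+p_j^0$, and to each $v_i^s=q_i^0-q_i^s$ with $s\le t$. By \eqref{eq:gram}, its projection onto $W_t$ is $o(\sqrt d)$. Also $\|z_j\|^2/d\to\nu_0$.

Second, $\mu_j(\cS_j)\to1$ in probability. For the first constraint, use Lemma~\ref{lem:se}(iii), and Lemma~\ref{lem:stable}(b) with the subspace $\bar A_j^\top O_j^\top W_t$. For the second, a sample from $\mu_j$ has the same joint law with $\bar A_j$ as $\alpha_j^\star$ does.

Third, $\Lambda$ is constant on $\cS$ up to a factor $e^{o(d)}$, since the vector inside its norm varies by $O(\sqrt{\zeta d})$. The density of $\mu_j$ with respect to the prior is likewise constant on $\cS_j$ up to $e^{o(d)}$. This is because $\bar z_j+\xi_j^t\simeq\bar r_j^t$, and $\bar r_j^t$ lies in the range of $P_j$.

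Uniformly over sets $E\subset\R^m$, we conclude that
\[
\Prob(\alpha^\star\in\cS,\ \alpha_k^\star\in E\mid\cG_t)
\le e^{o(d)}\frac{\pi^{\otimes m}(E\cap\cS_k)}{\pi^{\otimes m}(\cS_k)}
\le e^{o(d)}\frac{\mu_k(E)}{\mu_k(\cS_k)} .
\]
Take $E=\{\alpha:\|P_V(\alpha-\alpha_k^t)\|>\eta\sqrt d\}$. By Lemmas~\ref{lem:stable}(b) and~\ref{lem:se}(iii), there is $c>0$ such that, w.h.p., the left side is at most $e^{-cd}$ for all $V$ with $\dim V\le cd$. This is an invariant event in $\cG_t$. Let $\Omega$ be its intersection with $\{\alpha^\star\in\cS\}$.
\end{proof}

We next extend this from the signal to the whole future of the algorithm. For $t<T$, let
\[
W_t^k:=W_t+\spn\{v_k^{t+1}\},\qquad Y:=O_k^\top W_t^k .
\]
The space $Y$ is $\cG_t$-measurable. By \eqref{eq:gram}, the orthogonal complement of $Y$ in $O_k^\top W_*$ has dimension $\ell=K(T+1-t)-1$ w.h.p. Let the columns of $X\in\R^{d\times\ell}$ be its Gram--Schmidt basis. If the dimension is different, let $X$ be an orthonormal $\ell$-frame in $Y^\perp$ chosen as a function of $Y$. In both cases $X$ is invariant.

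\begin{lemma}\label{lem:future}
For every $\eta>0$ there are $c>0$ and an invariant event $\Omega\in\cH$, holding w.h.p., such that every $\cG_t$-measurable subspace $V\subset Y^\perp$ with $\dim V\le cd$ satisfies
\[
\Prob(\Omega,\ \|P_VX\|>\eta\mid\cG_t)\le e^{-cd}.
\]
\end{lemma}

\begin{proof}
Call a vector $u$ \emph{hidden} if the statement holds with $u/\sqrt d$ in place of $X$. Vectors in $Y$ are hidden. So is any combination of a bounded number of hidden vectors with invariant, $\cH$-measurable coefficients of size $O(1)$. By \eqref{eq:gram}, it suffices to show that $O_k^\top u$ is hidden for each generator $u$ of $W_*$.

For $t\le s\le T$, apply Lemma~\ref{lem:hide} at time $s$ to the subspace $\bar A_k^\top V$. It shows that $\bar z_k-\bar A_k\alpha_k^s$ is hidden. By line~5, $\bar A_k\alpha_k^t\in Y$. Hence $\bar z_k$ and all these $\bar A_k\alpha_k^s$ are hidden.

Now condition on $\cG_t$, $\alpha^\star$ and the $z_j$. This is a history in the sense of Fact~\ref{fact:haar}. Reveal the rest of $\cH$ in the following order. For $s=t+1,\dots,T$, query all $O_j\bar v_j^s$, and then all $O_i^\top v_j^s$ with $i\ne j$. Finally query all $O_i^\top z_j$ with $i\ne j$. We argue by induction along the queries to $O_k$, which add generators of two kinds.
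\begin{itemize}
\item The vector $\bar v_k^s$ is a fixed combination of $\bar A_k\alpha_k^{s-1}$ and earlier generators, so it is hidden.
\item An answer $O_k^\top u$ is the sum of a vector in the span of the earlier generators and a vector uniformly oriented in the complement of that span. Both have norm $O(\sqrt d)$. The first is hidden by \eqref{eq:gram} and induction. The second is hidden by concentration on the sphere. \qedhere
\end{itemize}
\end{proof}

\subsection{Short Messages About a Random Rotation}

Let $\mathrm{St}$ be the set of $D\times\ell$ matrices with orthonormal columns, equipped with the Frobenius distance. The next lemma says that the inputs on which a random rotation behaves atypically are explained by a small subspace. Its failure probability is small enough for a union bound over all transcripts.

\begin{lemma}\label{lem:sample}
Fix $\ell\ge1$ and $\epsilon>0$. There is $\eta>0$ such that the following holds for large $d$, whenever $D=d-O(1)$ and $N\log d=o(d)$.

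Let $Q$ be a probability measure on $\mathrm{St}$, and let $\mathcal B\subset\mathrm{St}\times\mathrm{St}$ be a Borel set. Suppose that, for each $X$, the $d^{-5}$-neighborhood of $\mathcal B_X:=\{Z:(X,Z)\in\mathcal B\}$ has uniform measure at most $e^{1-\epsilon d}$. Then, with probability at least $1-e^{-\epsilon dN/4}$ over a Haar orthogonal $O\in\R^{D\times D}$, there is a subspace $V$ with $\dim V\le N\ell$ and
\[
Q\{X:(X,OX)\in\mathcal B,\ \|P_VX\|\le\eta\}\le e^{-\epsilon d/4}.
\]
\end{lemma}

\begin{proof}
Fix $V$ and $X$ with $\dim V\le N\ell$ and $\|P_VX\|\le\eta\le\frac14$. We claim that
\begin{equation}\label{eq:one}
\Prob\big(OX\in\mathcal B_X\ \big|\ O|_V\big)\le e^{-\epsilon d/2}.
\end{equation}
Let $W=OV$ and $G=OP_VX$. Conditionally on $O|_V$, the matrix $OX$ has the law of
\[
Z(G):=G+U(I-G^\top G)^{1/2},
\]
where $U$ is a uniform $\ell$-frame in $W^\perp$.

A uniform element of $\mathrm{St}$ has the law of $Z(G')$. Here $G'$ is independent of $U$, has columns in $W$, and has density proportional to
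\[
\det(I-G'^\top G')^{(D-\dim W-\ell-1)/2}\quad\text{on }\{\|G'\|<1\};
\]
see \cite{eaton}. This function is at most $1$, and its domain lies in the Frobenius ball of radius $\sqrt\ell$. Therefore
\[
\Prob\big(\|G'-G\|_F\le d^{-5}/2\big)\ge(1-4\eta^2)^{\ell d/2}\,\big(2\sqrt\ell\,d^5\big)^{-N\ell^2}\ge e^{1-\epsilon d/2}
\]
for small $\eta$ and large $d$. On this event, $\|Z(G')-Z(G)\|_F\le d^{-5}$. By independence and the hypothesis on $\mathcal B_X$,
\[
\Prob(Z(G)\in\mathcal B_X)\,e^{1-\epsilon d/2}\le e^{1-\epsilon d},
\]
which is \eqref{eq:one}.

Draw $X_1,\dots,X_N$ independently from $Q$, and let $V_i$ be the span of the columns of $X_1,\dots,X_{i-1}$. Let $\mathcal C$ be the event that $(X_i,OX_i)\in\mathcal B$ and $\|P_{V_i}X_i\|\le\eta$ for every $i$. Conditioning on the $X_i$ and applying \eqref{eq:one} successively gives $\Prob(\mathcal C)\le e^{-\epsilon dN/2}$. If $O$ admits no subspace as in the statement, then $\Prob(\mathcal C\mid O)\ge e^{-\epsilon dN/4}$. Comparing the two bounds proves the lemma.
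\end{proof}

\subsection{Proof of the Main Lower Bound (Theorem~\ref{thm:lower})}

By fixing the random bits, we may assume that the protocol is deterministic.

\paragraph{Smoothing.}
Let $R_1,\dots,R_K$ be independent orthogonal matrices, independent of everything else, with density proportional to $\exp(-d^4\|R-I\|_F)$ with respect to Haar measure. By a covering argument, the Frobenius ball of radius $1/d$ about $I$ has Haar measure at least $d^{-O(d^2)}$. Thus $\|R_k-I\|_F\le2/d$ w.h.p.

We run the protocol on the inputs $(R_kA_k,b)$. The matrices $R_kA_k$ are independent Gaussian matrices, and $\|\sum_k(R_k-I)z_k\|=o(1)$. Because of the noise $w$, the law of $((R_kA_k)_k,\alpha^\star,b)$ is within $o(1)$ of \eqref{eq:model} in total variation. It suffices to analyze this run. Algorithm~\ref{alg} is still run on $(A_k,b)$.

Let $\Pi_t$ be the transcript of the first $t$ rounds. For a possible transcript $\omega$, let $\chi_{k,\omega}(O)\in\{0,1\}$ indicate that machine $k$, given $(O\bar A_k,b)$ and the other messages in $\omega$, sends the messages attributed to it in $\omega$. Put
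\[
\psi_{k,\omega}(O):=\E_R\,\chi_{k,\omega}(RO).
\]
These functions are determined by $\cG_0$. The form of the density of $R$ gives
\begin{equation}\label{eq:lip}
\psi_{k,\omega}(O)\le e^{d^4\|O-O'\|_F}\,\psi_{k,\omega}(O').
\end{equation}

\paragraph{The inductive statement.}
Let $\psi_{k,\omega}^{\cH}:=\E[\psi_{k,\omega}(O_k)\mid\cH]$. We prove the following for $t=0,\dots,T$.
\begin{quote}
$(\mathrm I_t)$ There are $\cG_t$-measurable probability measures $\lambda_1,\dots,\lambda_K$ on the orthogonal group such that, for every $k$ and every $\epsilon>0$, w.h.p.
\[
\psi^{\cH}_{k,\Pi_t}\le e^{\epsilon d}\int\psi_{k,\Pi_t}\,d\lambda_k .
\]
\end{quote}
For $t=0$ the transcript is empty and $\psi=1$. Write $\mathcal M:=\sigma(\cG_t,O_k,R_k)$, which contains the input of machine $k$.

\begin{lemma}\label{lem:transfer}
Assume $(\mathrm I_t)$ and fix $c>0$. For each $t$-round transcript $\omega$, let $\mathcal A_\omega\in\sigma(\cH,O_k,R_k)$ satisfy $\Prob(\mathcal A_\omega\mid\mathcal M)\le e^{-cd}$. Then $\Prob(\mathcal A_{\Pi_t})\to0$.
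\end{lemma}

\begin{proof}
By (P1),
\[
\Prob(\Pi_t=\omega\mid\cH,O_k,R_k)=\chi_{k,\omega}(R_kO_k)\prod_{j\ne k}\psi_{j,\omega}^{\cH}.
\]
Define the $\mathcal M$-measurable weights
\[
q(\omega):=\chi_{k,\omega}(R_kO_k)\prod_{j\ne k}\int\psi_{j,\omega}\,d\lambda_j .
\]
They sum to one, since they form the law of the transcript when the other rotations are drawn independently from the $\lambda_j$. By $(\mathrm I_t)$,
\[
\Prob(\mathcal A_{\Pi_t})\le o(1)+e^{K\epsilon d}\,\E\sum_\omega q(\omega)\,\Prob(\mathcal A_\omega\mid\mathcal M)\le o(1)+e^{(K\epsilon-c)d}.
\]
Take $\epsilon<c/K$.
\end{proof}

By (P2), invariant variables have the same law given $\mathcal M$ as given $\cG_t$. Lemmas~\ref{lem:hide} and~\ref{lem:future} therefore also hold conditionally on $\mathcal M$, for $\mathcal M$-measurable subspaces $V$.

\paragraph{The inductive step.}
Assume $(\mathrm I_t)$ with $t<T$, and fix $k$ and $\epsilon$. Let $\lambda$ be the uniform law on orthogonal matrices that agree with $O_k$ on $Y=O_k^\top W_t^k$. It is $\cG_{t+1}$-measurable and does not depend on $\epsilon$. We show that it can serve as $\lambda_k$ in $(\mathrm I_{t+1})$.

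Condition on $(\cG_t,v_k^{t+1})$. By (P2), $O_k$ has law $\lambda$, so it acts as a Haar isometry from $Y^\perp$ to $(W_t^k)^\perp$. It is independent of the frame $X$ of Lemma~\ref{lem:future}. Let $Q$ be the conditional law of $X$.

Let $\omega'$ range over pairs consisting of a $t$-round transcript and a next message of machine $k$. There are at most $2^{KTB}$ such pairs. Because messages within a round are simultaneous, $\psi_{k,\Pi_{t+1}}$ depends only on this pair. For $\ell$-frames $X'$ in $Y^\perp$ and $Z$ in $(W_t^k)^\perp$, define
\[
f_{\omega'}(X',Z):=\E_{O\sim\lambda}[\psi_{k,\omega'}(O)\mid OX'=Z],\qquad
\mathcal B_{\omega'}:=\Big\{f_{\omega'}>e^{\epsilon d}\int\psi_{k,\omega'}\,d\lambda\Big\}.
\]
By (P1), $\psi_{k,\omega'}^{\cH}=f_{\omega'}(X,O_kX)$ whenever the generators of $W_*$ are linearly independent, which holds w.h.p.

Two frames at distance at most $d^{-5}$ are related by a rotation $S$ that fixes $W_t^k$ and has $\|S-I\|_F=O(d^{-5})$. By \eqref{eq:lip}, $f_{\omega'}(X',\cdot)$ changes by at most a factor $e$ over this distance. Its mean over uniform $Z$ is $\int\psi_{k,\omega'}\,d\lambda$. Markov's inequality now shows that $\mathcal B_{\omega'}$ satisfies the hypothesis of Lemma~\ref{lem:sample}.

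Apply that lemma with
\[
N:=\Big\lceil\frac{4(KTB+d)}{\epsilon d}\Big\rceil .
\]
The assumption $B=o(d^2/\log d)$ gives $N\log d=o(d)$. By a union bound, there is an event $\Omega'\in\mathcal M$ of probability at least $1-e^{-d}$ on which every $\omega'$ has an $\mathcal M$-measurable subspace $V_{\omega'}\subset Y^\perp$, of dimension $o(d)$, with
\[
\Prob\big((X,O_kX)\in\mathcal B_{\omega'},\ \|P_{V_{\omega'}}X\|\le\eta\ \big|\ \mathcal M\big)\le e^{-\epsilon d/4}.
\]
Lemma~\ref{lem:future}, with the same $\eta$, covers the complementary case $\|P_{V_{\omega'}}X\|>\eta$. Together they give
\[
\Prob\big(\Omega\cap\Omega',\ (X,O_kX)\in\mathcal B_{\omega'}\ \big|\ \mathcal M\big)\le e^{-\epsilon d/4}+e^{-cd}.
\]

For each $t$-round transcript $\omega$, the next message of machine $k$ is $\mathcal M$-measurable. Let $\omega'$ be $\omega$ extended by this message, and let $\mathcal A_\omega$ be the event just displayed. Lemma~\ref{lem:transfer} shows that, w.h.p., $(X,O_kX)\notin\mathcal B_{\omega'}$ for the realized $\omega'$. This is $(\mathrm I_{t+1})$.

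\paragraph{Conclusion.}
Take $t=T$. For each transcript $\omega$, let $\hat\alpha_k(\omega)$ be the corresponding output of machine $k$, and let $V_\omega:=\spn\{\hat\alpha_k(\omega)-\alpha_k^T\}$. This subspace is $\mathcal M$-measurable. Lemmas~\ref{lem:hide} and~\ref{lem:transfer} give $\|P_{V_{\Pi_T}}(\alpha_k^\star-\alpha_k^T)\|=o(\sqrt d)$. By Lemmas~\ref{lem:se}(iii) and~\ref{lem:stable}(a),
\[
\|\hat\alpha_k-\alpha_k^\star\|^2\ge\|\alpha_k^T-\alpha_k^\star\|^2-\|P_{V_{\Pi_T}}(\alpha_k^\star-\alpha_k^T)\|^2=(\nu_{T+1}+o(1))\,d .
\]
Summing over $k$ and dividing by $n$ proves the theorem. \qed

\section{Proofs for the Applications}

\subsection{Many Machines and Streaming (Corollary~\ref{cor:amp})}

Let $J(u):=u-\kappa\mmse(1/u)$. Since $|\mmse'|\le L^4$ and $\kappa=\gamma/K<\sigma^4/L^4$, the function $J$ is strictly increasing on $[\sigma^2,\infty)$. Every minimizer $h$ of \eqref{eq:pot} satisfies $J(1/h)=\tau$ and $1/h\ge\tau$. Hence every $\tau\ge\sigma^2$ is regular.

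Put $\nu_*:=\kappa\mmse(1/u_*)$, so that $\nu_0\ge\nu_*$. If $\nu_t\ge\nu_*$, then
\[
\tau_t\ge\sigma^2+(K-1)\nu_*=J(u_*).
\]
Thus $1/h(\tau_t)\ge u_*$ and $\nu_{t+1}\ge\nu_*$. Theorem~\ref{thm:lower} now gives (i).

For (ii), split the stream into a constant number $K>\gamma L^4/\sigma^4$ of consecutive blocks, with $K\ge2$. Each pass is simulated in $K$ rounds by broadcasting the memory state after each block. If $K$ does not divide $n$, the machines generate the fewer than $K$ surplus columns and their weights from shared randomness, and add their contribution to $b$. \qed

\subsection{Sparse Priors (Corollary~\ref{cor:sparse})}

The scalar computation is of the kind carried out in \cite{rxz}; we include it for completeness. Here $\nu_0=\kappa\rho L^2=1/K$ and $\|\alpha^\star\|^2/d\to1$. Let $P$ be the posterior probability that $a=L$ in the scalar channel. Then
\[
\kappa\mmse(h)=K^{-1}\,\E[1-P\mid a=L].
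\]
Given $a=L$, the posterior log-odds are Gaussian, with mean $(\theta h-1)\log(1/\rho)+o(1)$ and variance $2\theta h\log(1/\rho)$. So, as $\rho\to0$, we have $\kappa\mmse(h)\to K^{-1}\mathbf 1_{\theta h<1}$ for $\theta h\ne1$.

Integrating, \eqref{eq:pot} converges locally uniformly to
\[
\frac{\min(h,1/\theta)}{2K}+\frac12\big(h\tau-1-\log(h\tau)\big).
\]
The minimizers of \eqref{eq:pot} stay in $[1/(\tau+1/K),1/\tau]$. The limit is the minimum of two strictly convex functions. One has minimum $\frac12\log(1+1/(K\tau))$ at the left endpoint of this interval. The other has minimum $1/(2K\theta)$ at the right endpoint. Put $\vartheta(\tau):=[K\log(1+1/(K\tau))]^{-1}$. By \eqref{eq:E},
\[
\cE(\tau)\to1/K\ \ \text{if }\theta<\vartheta(\tau),\qquad
\cE(\tau)\to0\ \ \text{if }\theta>\vartheta(\tau).
\]
Note that $\theta_K=\vartheta(\tau_0)$, where $\tau_0=\sigma^2+1-1/K$.

\emph{Part (i).} Choose $0<\eta<\min(\sigma^2,\epsilon/K)$ so small that $\theta<\vartheta(\tau_0-K\eta)$. For small $\rho$ we then have $\cE(\tau_0-K\eta)\ge1/K-\eta$. Choose $\sigma'^2\in[\sigma^2-\eta,\sigma^2]$ satisfying Assumption~\ref{asm} for all $T$. By induction, the recursion for $\sigma'$ satisfies $\tau'_t\ge\tau_0-K\eta$ and $\nu'_t\ge1/K-\eta$ for all $t$. A protocol for noise level $\sigma$ yields one for $\sigma'$, by adding shared Gaussian noise to $b$. Theorem~\ref{thm:lower} bounds its relative error below by $1-K\eta-o(1)$.

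\emph{Part (ii).} Fix $\tau^+>\tau_0$ with $\theta>\vartheta(\tau^+)$, and take $\rho$ so small that $K\cE(\tau^+)<\epsilon$. Add shared noise to $b$ so that $\tau_0$ becomes a regular value at most $\tau^+$. Theorem~\ref{thm:upper} with $T=0$ completes the proof. \qed

\end{document}
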